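# Survival probabilities between the observation dates of a pure-jump Lévy risk process

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure-jump Lévy risk process with known premium rate is observed at $n$ dates spaced $h$ apart, and its solvency is checked at dates spaced $r$ apart. We determine the minimax integrated squared error for the resulting survival probability on a bounded range of capital, over all Lévy measures with a uniformly positive safety loading and a bounded third moment. It is of order $1/n$ if $r/h$ is an integer, and of exact order $(\log\log n)^2/(\log n)^{7/2}$ for every other fixed $r$, however large. An analogous dichotomy holds for continuously monitored survival up to time $r$ from zero capital. The slow rate arises because the data cannot determine the branch of a complex logarithm. If the Lévy measure has a non-increasing density apart from a component of bounded mass, the minimax error becomes $1/n$ for all $r\ge h$ and $n^{-r/h+o(1)}$ for $r<h$. One estimator attains all these rates.

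## Keywords

Survival probability; Low-frequency observation; Minimax rate; Distinguished logarithm; Lévy process

## JEL classification

G22; C14

## 1. Introduction

Consider an insurer whose surplus at time $t$ is

$$X_t=u+ct-J_t,\qquad t\ge 0, \tag{1.1}$$

with initial capital $u\ge0$ and known premium rate $c$. The claims form a driftless subordinator $J$, so that $\mathbf Ee^{-sJ_t}=e^{-t\psi(s)}$ with

$$\psi(s)=\int_0^\infty(1-e^{-sx})\,\nu(dx),\qquad \operatorname{Re}s\ge0 .$$

We assume $\mu=\int x\,\nu(dx)<c$. The Lévy measure $\nu$ is unknown, and the data are $J_h,J_{2h},\dots,J_{nh}$ for a fixed $h>0$.

Cai, Guo & You (2018) estimate $\Phi(u)=\mathbf P(X_t\ge0\text{ for all }t)$ in this model. They take the logarithm of the empirical Laplace transform on the real axis and apply a regularised inversion. They obtain the rate $n^{-1/2}$ at $u=0$ but, under a smoothness condition, only $1/\log n$ for the integrated squared error (ISE) over $u>0$. This contrast raises a basic question: which survival probabilities can be learned quickly from low-frequency data?

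We answer it for two classical families. For $r>0$ put

$$\Phi_r(u)=\mathbf P(X_{kr}\ge0\text{ for all }k\ge1),\qquad S_r=\mathbf P(X_t\ge0\text{ for all }t\le r\mid X_0=0).$$

The first is the probability of ultimate survival when solvency is audited every $r$ units of time. The second is the finite-horizon version of $\Phi(0)$. We also treat the aggregate claims distribution $F_r(x)=\mathbf P(J_r\le x)$.

Several authors have worked on neighbouring problems. Zhang & Yang (2013) and Irie & Shimizu (2024) estimate ruin probabilities and scale functions at high frequency. Zhang & Yang (2014) give a Fourier estimator of the ruin probability at low frequency, and den Boer & Mandjes (2017) treat the corresponding compound Poisson queue. Neumann & Reiß (2009) and Nickl & Reiß (2012) estimate the Lévy measure at low frequency, with rates governed by the decay of the characteristic function. Duval, Jalal & Mariucci (2024) estimate the density of a Lévy process at the sampling interval itself. For grouped data, Linton & Whang (2002) and Duval & Kappus (2017) take roots of the empirical characteristic function. When $r/h$ is an integer, $\Phi_r$ is the distribution function of the maximum of an observed random walk, and the parametric rate is to be expected from Pitts (1994). To our knowledge, no minimax result for $\Phi_r$ or $S_r$ was available for other values of $r$.

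For $r>h$ the problem looks well posed, since $e^{-r\psi}$ is a power larger than one of the observable function $e^{-h\psi}$. We prove that it is not. Under moment bounds alone, every non-integer ratio $r/h$ gives a logarithmic minimax rate, and we find its exact order. The reason is that $e^{-h\psi}$ determines $h\psi$ only modulo $2\pi i$. The usual remedy is to follow the logarithm continuously from the origin, but this fails when the characteristic function sinks below the noise level and later reappears. Our main work is to quantify this failure sharply. We then show that it is harmless for monotone Lévy densities, and obtain the optimal polynomial rates for them.

Section 2 defines the estimator and Section 3 states the theorems. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Construction of the Estimator

### 2.1. Preliminaries: general notation

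We fix $0<\mu_0<c$, $K>0$, $K'\ge0$ and $B>0$.

- $\mathcal V$ is the class of Lévy measures on $(0,\infty)$ with $\int x\,\nu(dx)\le\mu_0$ and $\int x^3\,\nu(dx)\le K$.
- $\mathcal M$ consists of the $\nu\in\mathcal V$ of the form $g(x)\,dx+\nu^\sharp(dx)$, where $g\ge0$ is non-increasing and $\nu^\sharp$ is any positive measure of mass at most $K'$.
- $a\lesssim b$ means $a\le Cb$ for all large $n$. Unless stated otherwise, $C$ and the threshold for $n$ depend only on $c,h,r,\mu_0,K,K',B$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.
- $\|f\|_B^2=\int_0^Bf^2$ and $\|f\|_w^2=\int_0^\infty(1+x^2)f(x)^2dx$, while $\|f\|$ is the norm of $L^2(\mathbb R)$.
- $\mathcal Lf(s)=\int_0^\infty e^{-sx}f(x)\,dx$.
- $\delta_n=(\log\log n)^2/(\log n)^{7/2}$.

The ballot theorem for driftless subordinators (Takács, 1967) states that

$$S_r=\mathbf E\Big(1-\frac{J_r}{cr}\Big)^+=\frac1{cr}\int_0^{cr}F_r(x)\,dx. \tag{2.1}$$

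Letting $r\to\infty$ gives $\Phi(0)=1-\mu/c$, which is a lower bound for both $S_r$ and $\Phi_r(0)$.

### 2.2. Estimator

Let $\tilde F_n$ and $\tilde\phi_n$ be the empirical distribution function and the empirical Laplace transform of the $n$ increments. Put $\varepsilon_n=n^{-1/2}\log n$ and

$$\mathcal V_n=\Big\{\nu\in\mathcal V:\ \sup_{|\xi|\le n}\big|\tilde\phi_n(i\xi)-e^{-h\psi_\nu(i\xi)}\big|<\varepsilon_n\Big\}.$$

We use a minimum distance fit, an approach that Neumann & Reiß (2009) developed for Lévy processes.

**Definition 2.1** If $\mathcal V_n$ is not empty, $\hat\nu_n$ is an element of $\mathcal V_n$ that minimises $\|F_h^\nu-\tilde F_n\|_w$ over $\mathcal V_n$ to within $1/n$. Otherwise $\hat\nu_n=0$. We estimate $\Phi_r$, $F_r$ and $S_r$ by their values under $\hat\nu_n$.

The pairs $(F_h^\nu,e^{-h\psi_\nu(i\cdot)})$ lie in a separable metric space, in which the constraint is open. Taking the first suitable member of a dense sequence therefore gives a measurable choice. The estimator does not depend on $r$, $B$ or $K'$, and it always returns the survival probabilities of an actual risk process.

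The next result reduces upper bounds for $\Phi_r$ to upper bounds for $F_r$.

**Proposition 2.2** Let $J^1,J^2$ be subordinators, possibly with drift, with $\mathbf EJ^j_1\le\mu_0$ and $\int x^3\nu_j(dx)\le K$. Then

$$\|\Phi_r^1-\Phi_r^2\|_B\lesssim\|F_r^1-F_r^2\|_w .$$

## 3. Asymptotic Properties of Estimators

For a class $\mathcal C$ of Lévy measures, define the minimax risks

$$\mathcal R_n^\Phi(\mathcal C)=\inf_{\hat\Phi}\sup_{\nu\in\mathcal C}\mathbf E\|\hat\Phi-\Phi_r\|_B^2,\qquad \mathcal R_n^F(\mathcal C)=\inf_{\hat F}\sup_{\nu\in\mathcal C}\mathbf E\|\hat F-F_r\|_w^2,$$

$$\mathcal R_n^S(\mathcal C)=\inf_{\hat S}\sup_{\nu\in\mathcal C}\mathbf E|\hat S-S_r| .$$

The infima run over all estimators based on the $n$ observations. The last loss is not squared. Our main result is the following.

**Theorem 3.1** Fix $h,r>0$.

(i) If $r/h$ is an integer, then $\mathcal R_n^\Phi(\mathcal V)\asymp\mathcal R_n^F(\mathcal V)\asymp n^{-1}$ and $\mathcal R_n^S(\mathcal V)\asymp n^{-1/2}$.

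(ii) If $r/h$ is not an integer, then

$$\mathcal R_n^\Phi(\mathcal V)\asymp\mathcal R_n^F(\mathcal V)\asymp\mathcal R_n^S(\mathcal V)\asymp\frac{(\log\log n)^2}{(\log n)^{7/2}} .$$

The estimator of Definition 2.1 attains these rates. The lower bounds remain valid over the compound Poisson models in $\mathcal V$ that have a bounded claim density.

**Remark 3.2** The lower bound in (ii) compares a process on a fine lattice with one that drifts by exactly one lattice step per sampling period. Their jump measures are chosen so that their laws almost coincide at the observation dates. Between those dates they live on different lattices. The pair depends on $n$, and no uniform bound on the claim intensity or density is imposed. The upper bound shows that no other Lévy measure, lattice or not, is worse in order.

**Theorem 3.3** Fix $h,r>0$.

(i) If $r\ge h$, then $\mathcal R_n^\Phi(\mathcal M)\asymp\mathcal R_n^F(\mathcal M)\asymp n^{-1}$ and $\mathcal R_n^S(\mathcal M)\asymp n^{-1/2}$.

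(ii) If $r<h$, then $\mathcal R_n^\Phi(\mathcal M)$ and $\mathcal R_n^F(\mathcal M)$ are $n^{-r/h+o(1)}$, and $\mathcal R_n^S(\mathcal M)=n^{-r/(2h)+o(1)}$.

The same estimator attains these rates.

**Remark 3.4** The surplus rises by at most $cr$ between two audits. Hence

$$\Phi_r(u-cr)\le\Phi(u)\le\Phi_r(u),\qquad u\ge cr .$$

Over $\mathcal M$, the function $\Phi$ is therefore bracketed, up to an arbitrarily small fixed shift of capital, by functions that can be estimated at a polynomial rate. The exponent $r/h$ tends to zero as monitoring becomes continuous. We make no minimax claim for $\Phi(u)$ itself at $u>0$.

## 4. Examples

The densities $ax^{-1-\alpha}e^{-bx}$, with $a,b>0$ and $-1\le\alpha<1$, are non-increasing. Subject to the moment bounds, $\mathcal M$ thus contains the exponential claims model and the Gamma, inverse Gaussian and tempered stable subordinators. It also contains every compound Poisson model in $\mathcal V$ with intensity at most $K'$.

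For $\alpha>0$ the characteristic function decays faster than any power. This is the severely ill-posed regime for estimating the Lévy measure. Theorem 3.3 nevertheless gives the parametric rate for $\Phi_r$ whenever $r\ge h$. Table 1 illustrates the two theorems.

**Table 1.** Order of the minimax ISE for $\Phi_r$ from $n$ quarterly observations.

| Audit period | $r/h$ | Class $\mathcal V$ | Class $\mathcal M$ |
|---|---|---|---|
| 1 month | $1/3$ | $\delta_n$ | $n^{-1/3+o(1)}$ |
| 3 months | $1$ | $n^{-1}$ | $n^{-1}$ |
| 4 months | $4/3$ | $\delta_n$ | $n^{-1}$ |
| 12 months | $4$ | $n^{-1}$ | $n^{-1}$ |
| 13 months | $13/3$ | $\delta_n$ | $n^{-1}$ |

## 5. Conclusions

Under a uniform safety loading and a third moment bound, survival under periodic audits can be estimated uniformly at a polynomial rate exactly when the audit period is a multiple of the sampling period. For all other periods the exact minimax ISE is of order $\delta_n$. A monotone Lévy density removes this arithmetic effect and leaves the exponent $\min(r/h,1)$. Our constants are not uniform in $r$, and we have not studied how to compute the estimator efficiently.

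## Appendix

A change of time unit replaces $(\nu,c,r)$ by $(h\nu,hc,r/h)$ and rescales the constants of the classes. We therefore take $h=1$. Throughout, $n$ is large.

### A.1. Reduction to the aggregate claims distribution

**Proof of Proposition 2.2:** Extend $\Phi_r^j$ by zero to $u<0$. It is then the distribution function of $M^j=\sup_{k\ge0}(J^j_{kr}-ckr)<\infty$. Conditioning on the first step gives, for $u\ge0$,

$$\Phi_r^j(u)=\mathbf E\Phi_r^j(u+cr-J_r^j).$$

Put $f=\Phi_r^2-\Phi_r^1$ and $\Delta=F_r^2-F_r^1$. Subtracting the two equations, we get

$$f(u)=\mathbf Ef(u+cr-J_r^1)+\mathbf E\Delta(u+cr-M^2),\qquad u\ge0. \tag{A.1}$$

Let $W_k=ckr-J^1_{kr}$ and $U=\sum_{k\ge0}\mathbf P(W_k\in\cdot)$. Taking absolute values in (A.1) gives an inequality that also holds for $u<0$, where $f=0$. We iterate it. Since $f$ is bounded, $f(\infty)=0$ and $W_k\to\infty$,

$$|f(u)|\le\int\mathbf E|\Delta(u+y+cr-M^2)|\,U(dy).$$

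By the strong Markov property, the $U$-mass of any interval of length one is at most $U([-1,1])$. The Marcinkiewicz–Zygmund inequality gives $\mathbf E|W_k-\mathbf EW_k|^3\lesssim k^{3/2}$, and $\mathbf EW_k\ge(c-\mu_0)kr$. Hence $\mathbf P(|W_k|\le1)\lesssim k^{-3/2}$ for $k\ge1$, and $U([-1,1])\lesssim1$. The Minkowski and Cauchy–Schwarz inequalities now give

$$\|f\|_B\lesssim\sum_{j\ge0}\Big(\int_j^{j+1}\Delta^2\Big)^{1/2}\lesssim\|\Delta\|_w .\qquad\square$$

### A.2. The branch of the logarithm

Put $L=-\log(2\varepsilon_n)$, so that $L\sim\frac12\log n$ and $e^{2L}\le n$. In this subsection $\nu_1,\nu_2\in\mathcal V$ are any two measures with

$$|e^{-\psi_1(i\xi)}-e^{-\psi_2(i\xi)}|\le e^{-L},\qquad|\xi|\le n. \tag{A.2}$$

The function $D=\psi_1-\psi_2$ is analytic in the right half-plane and continuously differentiable on its closure, with $|D'|\le2\mu_0$. Let

$$q_j(\xi)=\operatorname{Re}\psi_j(i\xi)=\int(1-\cos\xi x)\,\nu_j(dx),\qquad q=q_1 .$$

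We have $q(\xi)\le\mu_0|\xi|$. Each $\sqrt{q_j}$ is even and subadditive, because $\sqrt{2q_j(\xi)}$ is the norm of $1-e^{i\xi x}$ in $L^2(\nu_j)$.

Let $G=\{|\xi|\le n:q(\xi)\le L-1\}$. On $G$, (A.2) gives $|e^{D(i\xi)}-1|\le e^{q(\xi)-L}\le e^{-1}$. So there is a unique integer $k(\xi)$ with

$$|D(i\xi)-2\pi ik(\xi)|\le2e^{q(\xi)-L}. \tag{A.3}$$

The function $k$ is constant on every interval contained in $G$, and $k(0)=0$. Put $G_0=\{\xi\in G:k(\xi)=0\}$, which contains $[-1,1]$. For $t>0$ define

$$\Theta_t=\int_{[-n,n]\setminus G_0}\frac{e^{-tq(\xi)}}{\xi^2}\,d\xi+e^{-tL}+\frac1n .$$

**Lemma A.1** With $d=\|F_1^1-F_1^2\|_w$,

$$\|F_r^1-F_r^2\|_w^2\lesssim n^{(1-r)^+}d^2+\Theta_{2r},\qquad|S_r^1-S_r^2|\lesssim n^{(1-r)^+/2}d+\Theta_r .$$

If $r$ is an integer, the terms $\Theta_{2r}$ and $\Theta_r$ can be omitted.

**Proof:** The Fourier transform of $F_t^1-F_t^2$ is $H_t(\xi)=(e^{-t\psi_1(i\xi)}-e^{-t\psi_2(i\xi)})/(i\xi)$. By Plancherel's theorem and (2.1),

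$$2\pi\|F_t^1-F_t^2\|_w^2=\int(|H_t|^2+|H_t'|^2)\,d\xi,\qquad|S_r^1-S_r^2|\lesssim\int\frac{|H_r(\xi)|}{1+|\xi|}\,d\xi. \tag{A.4}$$

Near a point of $G_0$, put $z=e^{D(i\xi)}$. There $e^{rD(i\xi)}$ is the principal power $z^r$, so

$$H_r=H_1\,e^{(1-r)\psi_1(i\xi)}\,\frac{1-z^r}{1-z}.$$

The last factor is analytic in $|z-1|<1$. On $G_0$ we have $|z-1|\le e^{-1}$, and $\psi_1'$ and $D'$ are bounded. Hence on $G_0$

$$|H_r|+|H_r'|\lesssim e^{(1-r)^+L}(|H_1|+|H_1'|). \tag{A.5}$$

Off $G_0$ we have $|\xi|\ge1$, so $|H_r|+|H_r'|\lesssim(e^{-rq_1}+e^{-rq_2})/|\xi|$. By (A.2) this is $\lesssim(e^{-rq}+e^{-rL})/|\xi|$ for $|\xi|\le n$. For $|\xi|>n$ it is $\lesssim1/|\xi|$. Insert these bounds in (A.4), using Cauchy–Schwarz on $G_0$ for the second claim.

If $r$ is an integer, then $H_r=H_1\sum_{j=0}^{r-1}e^{-j\psi_1-(r-1-j)\psi_2}$, and (A.5) holds on the whole line. $\square$

We need the following form of the classical two-constants theorem.

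**Lemma A.2** Let $f$ be analytic in $\operatorname{Re}s>0$ and continuous on the closure, with $|f(s)|\le Q(1+|s-i\xi_0|/R)^2$. Suppose that $|f(i\xi)|\le Qe^{-\lambda}$, where $\lambda>0$, on a subset of $[\xi_0-R,\xi_0+R]$ of measure at least $\beta R$. Then

$$|f(R+iy)|\le16\,Q\,e^{-\beta\lambda/32}\qquad\text{for }|y-\xi_0|\le2R .$$

**Proof:** Put $f_0(s)=f(s)/\{2Q(1+(s-i\xi_0)/R)^2\}$. Then $|f_0|\le1$ on the half-plane and $|f_0|\le e^{-\lambda}$ on the given set. The subharmonic function $\log|f_0|$ is bounded above, so it is at most the Poisson integral of its boundary values. The Poisson kernel at $R+iy$ is at least $1/(10\pi R)$ on the given set. Finally, $|1+(s-i\xi_0)/R|^2\le8$ at $s=R+iy$. $\square$

The next lemma is the central estimate. The averaging in Step 1 is Esseen's (1968), and the use of sums of sublevel sets of $q$ goes back to Halász (1977).

**Lemma A.3** For $t\in\{r,2r\}$ we have $\Theta_t\lesssim(\log L)^2L^{-7/2}$.

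**Proof:** Put $a=4t^{-1}\log L$ and $A=\{\xi:q(\xi)\le a\}$. Frequencies outside $A$, or with $|\xi|>L^4$, contribute $O(L^{-4})$ to $\Theta_t$. It remains to bound the integral over

$$Z=\{\xi\in A:\ |\xi|\le L^4,\ k(\xi)\ne0\}.$$

Let $T=\inf\{\xi>0:q(\xi)=L/9\}$, so that $T\ge L/(9\mu_0)$. On $[-T,T]$ we have $q\le L/9$, and so $Z$ does not meet this interval. We may thus assume $T<L^4$.

*Step 1. For every interval $I$ of length $2T$,*

$$\int_Ie^{-tq}\,d\xi\lesssim T/\sqrt L. \tag{A.6}$$

Put $m(x)=\min(1,T^2x^2)$ and $V=\int m\,d\nu_1$. Then $V\ge q(T)/2=L/18$. Jensen's inequality for the probability measure $m\nu_1/V$ gives

$$e^{-tq(\xi)}\le\int\exp\Big\{-\frac{tV}{m(x)}(1-\cos\xi x)\Big\}\frac{m(x)\,\nu_1(dx)}V .$$

For fixed $x$, the integral of the exponential over one period in $\xi$ is $\lesssim\min(1,Tx)/(x\sqrt V)$. The interval $I$ is covered by $\lesssim\max(1,Tx)$ periods. The product of these two bounds is $T/\sqrt V$, which proves (A.6).

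*Step 2. A wrong branch forces $A$ to be sparse.* Let $R=2^pT\le2L^4$ with $p\ge1$ an integer. Let $N(R)$ be the largest number of points of $A\cap[-R,R]$ at mutual distances at least $T$. We claim that

$$Z\cap[-R,R]\ne\emptyset\quad\Longrightarrow\quad\beta:=\frac{N(R)T}R\le\frac{768\log L}L. \tag{A.7}$$

Suppose that $\beta$ exceeds this bound. For $0\le j\le p$ put $b_j=(1+2(p-j))\sqrt a$. Since $p\lesssim\log L$, all $b_j$ are at most $\sqrt L/3$. We prove the following by induction on $j$.

> $(P_j)$ If $|\xi|,|\xi'|\le(p-j+1)R$, if $q(\xi),q(\xi')\le b_j^2$, and if $|\xi-\xi'|\le2^jT$, then $k(\xi)=k(\xi')$.

Every frequency used below is $O(L^5)$ and so lies in $[-n,n]$. By subadditivity, $q\le4L/9$ within distance $T$ of any point where $q\le b_0^2$. Hence $k$ is constant on such a neighbourhood, which proves $(P_0)$.

Assume $(P_j)$ for some $j<p$, and put $\rho=2^jT$. Cut $[-R,R]$ into $2R/\rho$ intervals of length $\rho$. One of them contains at least $\beta\rho/(2T)$ of the $N(R)$ separated points. Subtracting the leftmost of these points from each of them gives at least $\beta\rho/(2T)$ numbers $\zeta\in[0,\rho]$. They are at mutual distances at least $T$, and they satisfy $\sqrt{q(\zeta)}\le2\sqrt a$.

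Let $\xi,\xi'$ satisfy the hypotheses of $(P_{j+1})$. For each $\zeta$ we have $\sqrt{q(\xi+\zeta)}\le b_{j+1}+2\sqrt a=b_j$. So $(P_j)$ gives $k(\xi+\zeta)=k(\xi)$. Consequently $k=k(\xi)$ and $q\le4L/9$ on all the intervals $(\xi+\zeta-T,\xi+\zeta]$. These intervals are disjoint, lie in $[\xi-\rho,\xi+\rho]$, and have total length at least $\beta\rho/2$.

By (A.3), the function $f=D-2\pi ik(\xi)$ has modulus at most $e^{-L/2}$ at the corresponding points of the imaginary axis. Also

$$|f(s)|\le1+2\mu_0|s-i\xi|\le L^5(1+|s-i\xi|/\rho)^2 .$$

Lemma A.2 yields

$$|D(\rho+i\xi)-2\pi ik(\xi)|\le16L^5e^{-\beta L/128}\le16/L .$$

Since $|\xi-\xi'|\le2\rho$, the same argument centred at $\xi'$ applies at the same point $\rho+i\xi$. It gives $|D(\rho+i\xi)-2\pi ik(\xi')|\le16/L$. Thus $k(\xi)=k(\xi')$, and the induction is complete.

Now $(P_p)$ with $\xi'=0$ says that $k=0$ on $A\cap[-R,R]$. This proves (A.7).

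*Step 3. Summation.* Suppose that $Z$ meets the shell $\{R/2<|\xi|\le R\}$, where $R=2^pT$ and $p\ge1$. The set $A\cap[-R,R]$ is covered by $N(R)$ intervals of length $2T$. By (A.6) and (A.7), the shell contributes

$$\lesssim\frac{N(R)T}{R^2\sqrt L}\lesssim\frac{\log L}{L^{3/2}R}.$$

Since $N(R)\ge1$, (A.7) also gives $R\gtrsim TL/\log L\gtrsim L^2/\log L$. Summing over these dyadic values of $R$ proves the lemma. $\square$

For monotone densities we exploit the feature on which the estimator of Cai, Guo & You (2018) rests: on the real axis the logarithm is unambiguous.

**Lemma A.4** Let $\nu_1\in\mathcal M$, $0<\eta<1$ and $t\in\{r,2r\}$. Then $\Theta_t\lesssim e^{-t(1-\eta)L}+1/n$. Here and in the proof, constants may also depend on $\eta$.

**Proof:** It suffices to show that $k(\xi)=0$ whenever $|\xi|\le n$ and $q(\xi)\le(1-\eta)L$. By symmetry we take $\xi>0$.

For $0<\theta\le1$, a change of variables and the monotonicity of $g$ give

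$$\int(1-\cos\theta\xi x)g(x)\,dx\le\theta^{-1}\int(1-\cos\xi x)g(x)\,dx .$$

Hence $q(\theta\xi)\le q(\xi)/\theta+2K'$. On $I=[(1-\eta/2)\xi,\xi]$ we therefore have $q\le(1-\eta/4)L$. By (A.3), $|D(i\cdot)-2\pi ik(\xi)|\le2e^{-\eta L/4}$ on $I$.

In particular $q_1,q_2\le L$ on $I$. By subadditivity, $q_1+q_2\le8L$ on $[0,\eta\xi/2]$. Average over this interval and use $1-y^{-1}\sin y\asymp\min(1,y^2)$ to get

$$\int\min(1,\xi^2x^2)\,(\nu_1+\nu_2)(dx)\lesssim L .$$

Put $b=\int_{x\le1/\xi}x\,(\nu_1-\nu_2)(dx)$. For $\operatorname{Re}s\ge0$ we have $|1-e^{-sx}-sx|\le|s|^2x^2/2$ and $|1-e^{-sx}|\le2$. Therefore

$$|D(s)-bs|\lesssim L(1+|s|/\xi)^2 .$$

The values of $D(i\cdot)$ at the two ends of $I$ differ by at most one, so $|b|\xi\lesssim L$. It follows that $|k(\xi)|\lesssim L$ and $|D(s)-2\pi ik(\xi)|\lesssim L(1+|s|/\xi)^2$.

Apply Lemma A.2 with $\xi_0=y=0$ and $R=\xi$. At the real point $s=\xi$ it gives

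$$|D(\xi)-2\pi ik(\xi)|\lesssim Le^{-\eta^2L/256}.$$

The right side tends to zero and $D(\xi)$ is real. Hence $k(\xi)=0$. $\square$

### A.3. Upper bounds in Theorems 3.1 and 3.3

Let $\nu$ be the true measure and $\Omega_n=\{\nu\in\mathcal V_n\}$. At each $\xi$, Hoeffding's inequality gives

$$\mathbf P\big(|\tilde\phi_n(i\xi)-e^{-\psi(i\xi)}|\ge\varepsilon_n/2\big)\le4e^{-(\log n)^2/16}.$$

By Chebyshev's inequality for the sample mean, this difference is $(2\mu_0+1)$-Lipschitz in $\xi$ with probability $1-O(1/n)$. A union bound over a grid of mesh $1/n$ gives $\mathbf P(\Omega_n^c)\lesssim1/n$. All three losses are bounded on $\mathcal V$, so $\Omega_n^c$ contributes $O(1/n)$ to each risk.

On $\Omega_n$, the pair $(\nu_1,\nu_2)=(\nu,\hat\nu_n)$ satisfies (A.2), and $d\le2\|\tilde F_n-F_1\|_w+1/n$. Moreover

$$\mathbf E\|\tilde F_n-F_1\|_w^2\le\frac1n\int_0^\infty(1+x^2)(1-F_1(x))\,dx\lesssim\frac1n .$$

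For integer $r$, Lemma A.1 and Proposition 2.2 now give the parametric rates. For general $r$, they bound the two squared risks by a constant times $n^{-\min(r,1)}+\sup\Theta_{2r}$. They bound the risk for $S_r$ by a constant times $n^{-\min(r,1)/2}+\sup\Theta_r$. The suprema run over pairs satisfying (A.2) with $\nu_1$ in the class considered.

Over $\mathcal V$, Lemma A.3 gives the rate $\delta_n$. Over $\mathcal M$ we use Lemma A.4. If $r>1$, choose $\eta$ with $r(1-\eta)>1$. If $r<1$, take $\eta$ arbitrarily small. $\square$

### A.4. Lower bounds in Theorems 3.1 and 3.3

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If the sample laws of two models have total variation distance bounded away from one, the minimax risk is at least a constant times the loss between their targets. The condition holds if the Kullback–Leibler divergence between the samples is bounded. It also holds if the total variation distance or the $\chi^2$-divergence for one observation is $o(1/n)$.

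By Proposition 2.2, any pair that separates $\Phi_r$ also separates $F_r$. So we treat only $\Phi_r$ and $S_r$. Below, $\lambda_0\in(0,c/5)$ is a constant, small enough that the moment bounds of $\mathcal V$ hold strictly in each construction.

**The parametric bounds.** Take $\nu_1=\lambda_0e^{-x}dx$ and $\nu_2=(1+n^{-1/2})\nu_1$, both in $\mathcal M$. The Kullback–Leibler divergence is bounded, even for the whole paths on $[0,n]$.

Realise $J^2$ by adding independent claims to $J^1$. With probability $\gtrsim n^{-1/2}$, an added claim larger than $B+cr$ occurs before time $r$. Hence $\Phi_r^1-\Phi_r^2\gtrsim n^{-1/2}$ on $[0,B]$, and $S_r^1-S_r^2\gtrsim n^{-1/2}$. This completes part (i) of both theorems. $\square$

**The bound in Theorem 3.1(ii).** Let $\tau>0$ be the distance from $r$ to $\mathbb Z$. Put

$$\ell=\log n,\qquad\gamma=\tfrac12\log\ell,\qquad\alpha=\frac{\gamma}{10\ell},\qquad\varrho=1-\alpha .$$

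*Step 1. A signed jump measure that imitates a drift.* We use an analytic function that is very small on a short arc. This device appears in Borwein & Erdélyi (1997) and, for statistical lower bounds, in Polyanskiy, Suresh & Wu (2017). Let

$$f(z)=(1-z)^6\exp\Big\{\gamma-\frac\gamma{1-\varrho z}\Big\}=1+\sum_{j\ge1}f_jz^j .$$

For $z=e^{i\theta}$ we have

$$|1-\varrho z|^2=\alpha^2+\varrho|1-z|^2,\qquad\operatorname{Re}\frac1{1-\varrho z}\ge\frac\alpha{\alpha^2+\theta^2}. \tag{A.8}$$

Hence $|f(e^{i\theta})|\le e^{\gamma-5\ell}\le n^{-4}$ for $|\theta|\le\alpha$.

On the whole circle, the $j$-th derivative of the exponential factor is $\lesssim\gamma^je^\gamma|1-z|^{-2j}$ for $j\le3$. By Leibniz's rule, $|f|+|f'''|\lesssim\gamma^3\sqrt\ell$ there. Parseval's identity and Cauchy–Schwarz then give $\sum j^2|f_j|\lesssim\gamma^3\sqrt\ell$.

Put $a_j=-f_j/j$. These numbers are real, and $\sum j^3|a_j|\le\ell$. For $|\theta|\le\alpha$,

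$$\Big|\sum_{j\ge1}a_j(e^{ij\theta}-1)-i\theta\Big|=\Big|\int_0^\theta f(e^{iy})\,dy\Big|\le n^{-4}. \tag{A.9}$$

*Step 2. Two lattice processes.* Let $Y^+$ and $Y^-$ be compound Poisson processes with jumps of size $j\ge1$ at the rates

$$16\,\ell\,\alpha\varrho^{j-1}+\max(\pm a_j,0).$$

By (A.9), the characteristic functions of $Y_1^+$ and $Y_1^-+1$ differ by at most $2n^{-4}$ for $|\theta|\le\alpha$. For $\alpha\le|\theta|\le\pi$, (A.8) gives $\alpha/|1-\varrho e^{i\theta}|\le3/4$. The common geometric component then makes both characteristic functions at most $e^{-4\ell}=n^{-4}$ in modulus.

By Fourier inversion, all point masses of the two laws differ by at most $2n^{-4}$. Both means are $O(\ell^2)$. Splitting the integers at $n^2$ and using Markov's inequality, we obtain

$$d_{TV}(Y_1^+,\,Y_1^-+1)=o(1/n). \tag{A.10}$$

Choose $\epsilon$ so that $cr/\epsilon$ is an integer and $16\ell\epsilon/\alpha\to\mu_0/3$. Then $\epsilon Y_1^\pm$ has mean $\mu_0/3+o(1)$, and the third moment of its Lévy measure is $O(\ell^{-2})$.

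The standard deviation $\sigma$ of $Y_r^-$ satisfies $\sigma\asymp\sqrt\ell/\alpha$. Thus $\epsilon\sigma\to0$ and

$$\epsilon/\sigma\asymp\alpha^2\ell^{-3/2}\asymp\delta_n .$$

Let $p_j=\mathbf P(Y_r^-=j)$, and let $\mathcal J$ be the set of integers within $2\sigma$ of $\mathbf EY_r^-$. By the Chebyshev and Cauchy–Schwarz inequalities,

$$\max_{j\in\mathcal J}p_j\ge\sum_{j\in\mathcal J}p_j^2\gtrsim1/\sigma. \tag{A.11}$$

Uniformly in $j\in\mathcal J$, we have $\epsilon(j+r)=r\mu_0/3+o(1)$.

Let $\Pi$ be an independent Poisson process of rate $\lambda_0$. For $0<b\le cr+B$ put

$$J_t^+=\epsilon Y_t^++b\Pi_t,\qquad J_t^-=\epsilon(Y_t^-+t)+b\Pi_t .$$

By (A.10), $d_{TV}(J_1^+,J_1^-)=o(1/n)$. The drift of $J^-$ is removed in Step 5.

*Step 3. Separation of $\Phi_r$.* Take $b\in\epsilon\mathbb Z$ within $\epsilon$ of $cr-r\mu_0/3+B/2$. All the variables $J^+_{kr}-ckr$ lie in $\epsilon\mathbb Z$. So $\Phi_r^+$ is constant on each cell $[m\epsilon,(m+1)\epsilon)$.

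For $j\in\mathcal J$, the points $y_j=\epsilon(j+r)+b-cr$ lie in distinct cells inside $(0,B)$. Each is at distance at least $\tau\epsilon$ from both ends of its cell. The walk $J^-_{kr}-ckr$ may reach $y_j$ in its first step and never exceed it. Hence $\Phi_r^-$ jumps at $y_j$ by at least

$$p_j\,\mathbf P(\Pi_r=1)\,\Phi_r^-(0)\gtrsim p_j .$$

Here $\Phi_r^-(0)\ge1-\mu_0/c$, as one sees by subtracting the drift from the premium rate.

Since $\Phi_r^-$ is monotone, it differs from $\Phi_r^+$ by at least half this jump throughout one side of $y_j$ in the cell. By (A.11),

$$\|\Phi_r^+-\Phi_r^-\|_B^2\gtrsim\tau\epsilon\sum_{j\in\mathcal J}p_j^2\gtrsim\delta_n .$$

*Step 4. Separation of $S_r$.* For this target we choose $b$ differently. Define $S^\pm=\mathbf E(1-J_r^\pm/(cr))^+$ and

$$\Gamma(x)=\mathbf E\big(x-\epsilon(Y_r^-+r)\big)^+-\mathbf E\big(x-\epsilon Y_r^+\big)^+ .$$

For $cr/2<b<cr$,

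$$cr\,(S^--S^+)=e^{-\lambda_0r}\{\Gamma(cr)+\lambda_0r\,\Gamma(cr-b)\}.$$

Let $j$ maximise $p_j$ over $\mathcal J$, and put $x_0=\epsilon(j+r)$. The second term of $\Gamma$ is affine on $[x_0-\tau\epsilon,x_0+\tau\epsilon]$, so

$$\Gamma(x_0+\tau\epsilon)-2\Gamma(x_0)+\Gamma(x_0-\tau\epsilon)=\tau\epsilon p_j\gtrsim\delta_n .$$

The three values $b=cr-x_0$ and $b=cr-x_0\pm\tau\epsilon$ lie in $(cr/2,cr)$. For at least one of them, $|S^+-S^-|\gtrsim\delta_n$.

*Step 5. Passage to compound Poisson models.* Fix $n$. Add to both $J^\pm$ an independent compound Poisson process of rate $2\ell$ with exponential claims of mean $\eta$. At time one this process has an absolutely continuous law, apart from an atom of mass $n^{-2}$.

Next, increase each of the other claims by an independent exponential variable of mean $\eta'$. Also replace the drift $\epsilon t$ by a compound Poisson process of rate $\epsilon/\eta'$ with exponential claims of mean $\eta'$. Both processes are now compound Poisson with bounded claim densities.

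As $\eta'\to0$, the changes involving $\eta'$ tend to zero in probability at each fixed time. Translation is continuous in $L^1$. So, for fixed $\eta$, the upper limit of the total variation distance at time one is at most $d_{TV}(J_1^+,J_1^-)+2n^{-2}$.

As $\eta,\eta'\to0$, the laws at time $r$ converge weakly to those of $J_r^\pm$, with bounded third moments. Their distribution functions therefore converge in $\|\cdot\|_w$. By Proposition 2.2 and (2.1), the targets converge to $\Phi_r^\pm$ and $S^\pm$.

Choosing first $\eta$ and then $\eta'$ small enough gives two models in $\mathcal V$. Their total variation distance per observation is $o(1/n)$, and they retain half the separation of Step 3 or Step 4. This proves Theorem 3.1. $\square$

**The bound in Theorem 3.3(ii).** Let $r<1$ and fix $\eta\in(0,1/10)$. Put $\omega=n^\eta$ and $\lambda=\frac12\log n$. For a fixed non-zero smooth function $\varphi$ with compact support in $(0,\infty)$, let

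$$v(x)=\omega^{-1}\frac d{dx}\big[\varphi(x)\cos\omega(x-cr)\big].$$

Then $\|v\|\asymp1$. Constants may now depend on $\eta$ and $\varphi$. Define

$$\nu_1(dx)=(\lambda^3e^{-\lambda^2x}+\lambda_0e^{-x})\,dx,\qquad\nu_2(dx)=\nu_1(dx)+\omega^{-3}v'(x)\,dx .$$

The perturbation and its derivative are $O(1/\omega)$ and have a fixed compact support. Hence both densities are positive and decreasing, and $\nu_1,\nu_2\in\mathcal M$. We have

$$\psi_1(s)=\frac{\lambda s}{\lambda^2+s}+\frac{\lambda_0s}{1+s},\qquad D(s):=\psi_1(s)-\psi_2(s)=\omega^{-3}s\,\mathcal Lv(s).$$

On the lines $s=i\xi$ and $s=-\frac12+i\xi$, the following bounds hold for every fixed $m$.

- $|\mathcal Lv|+\omega^2|D|=O\big((1+||\xi|-\omega|)^{-m}\big)$, because $\varphi$ is smooth.
- $|e^{-\psi_1(s)}|\le e^{-\psi_1(-1/2)}\lesssim1$.
- $\psi_1(s)=\lambda+\lambda_0+o(1)$, uniformly for $|\xi|\ge\omega/2$.

*The models are close.* Let $x_1=\min\operatorname{supp}\varphi$. Since $\int v'=0$, the difference of the laws of $J_1^2$ and $J_1^1$ is the law of $J_1^1$ convolved with $\sum_{j\ge1}(\omega^{-3}v')^{*j}/j!$. It therefore has a density $p$ supported in $[x_1,\infty)$, with Laplace transform $e^{-\psi_1}(e^D-1)$. Plancherel's theorem on $\operatorname{Re}s=-\frac12$ gives

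$$\int e^xp(x)^2\,dx\lesssim e^{-2\lambda}\omega^{-4}+n^{-2}=o(1/n).$$

With probability bounded below, exactly one claim comes from $\lambda_0e^{-x}dx$ and the remaining claims, whose total has mean $1/\lambda$, sum to less than $x_1$. So $J_1^1$ has density $\gtrsim e^{-x}$ on $[x_1,\infty)$. The $\chi^2$-divergence is thus $o(1/n)$.

*The targets are separated.* Put $\Delta=F_r^2-F_r^1$ and $\kappa=r\omega^{-3}e^{-r(\lambda+\lambda_0)}\asymp n^{-r/2-3\eta}$. Since $\mathcal L\Delta(s)=e^{-r\psi_1}(e^{rD}-1)/s$, the three bounds give, on both lines,

$$|\mathcal L\Delta-\kappa\mathcal Lv|\le o(\kappa)\,|\mathcal Lv|\,\mathbf 1_{\{|\xi|\ge\omega/2\}}+O(n^{-2})\,\mathbf 1_{\{|\xi|<\omega/2\}}. \tag{A.12}$$

For $S_r$, choose $\varphi$ with $\varphi(cr)=1$, so that $\int_0^{cr}v=1/\omega$. By Parseval's identity and (A.12), $\int_0^{cr}(\Delta-\kappa v)=o(\kappa/\omega)$. Hence (2.1) gives $|S_r^1-S_r^2|\gtrsim n^{-r/2-4\eta}$.

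For $\Phi_r$, choose $\varphi$ supported in $(cr,cr+B)$. By (A.12) on $\operatorname{Re}s=-\frac12$, we have $\|\Delta-\kappa v\|_w=o(\kappa)$. Put $f=\Phi_r^2-\Phi_r^1$. Multiply (A.1) by $v(u+cr)$ and integrate:

$$\int_0^Bf(u)v(u+cr)\,du=\int_0^{B+cr}f(y)\,\mathbf Ev(y+J_r^1)\,dy+\int v(x)\,\mathbf E\Delta(x-M^2)\,dx .$$

Proposition 2.2 gives $\|f\|_{B+cr}\lesssim\kappa$. Plancherel's theorem and the three bounds give $\|\mathbf Ev(\cdot+J_r^1)\|\to0$. So the first term on the right is $o(\kappa)$.

Since $\mathbf EJ_1^2=\lambda_0+o(1)$ and $\lambda_0<c/5$, we have $\mathbf P(M^2=0)\ge3/4$. The second term is therefore at least $(\frac34-\frac14)\kappa\|v\|^2-o(\kappa)$. By Cauchy–Schwarz,

$$\|f\|_B^2\gtrsim\kappa^2\asymp n^{-r-6\eta}.$$

As $\eta$ can be taken arbitrarily small, Theorem 3.3 follows. $\square$
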